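\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}

\def\R{\mathbb{R}}
\def\calC{\mathcal{C}}
\def\calR{\mathcal{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\cOm{\overline{\Omega}}
\def\cGa{\overline{\Gamma}}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Positive controllability on interior hypersurfaces]{Boundary approximate positive controllability of parabolic equations on interior hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a uniformly parabolic equation with smooth time-independent coefficients in a smooth bounded domain of $\R^d$, $d\ge2$, driven by nonnegative Dirichlet controls on an open part $\Gamma$ of the boundary. Let $\Sigma$ be a compact smooth interior hypersurface, almost none of whose normal geodesics graze the boundary. We prove that the reachable profiles on $\Sigma$ are dense in $L^p_+(\Sigma)$ if and only if almost every point of $\Sigma$ is the unique point of $\Sigma$ nearest to some point of $\cGa$, in the metric of the principal part. Here $1\le p<d/(d-2)$, which includes $L^2$ in dimensions two and three; every finite $p$ is allowed when the geometry is analytic. The condition involves neither the control time nor the lower order terms, and it is equivalent to a test at real frequencies.

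We also show that any compact interior set on which positive controllability holds, for a measure of full support, lies in finitely many Lipschitz hypersurfaces. As applications we treat globally Lipschitz nonlinearities, and we show that for the heat equation in a convex domain, controlled from the whole boundary, approximating Lipschitz profiles on a smooth convex surface within $\eps$ costs $\exp(\Theta(\eps^{-2}))$ in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the profiles that nonnegative boundary controls can produce in the parabolic system
\begin{equation}\label{sys}
\begin{cases}
\partial_t z=Lz:=\sum_{i,j}a_{ij}\partial_i\partial_jz+\sum_i b_i\partial_iz+a_0z& \text{in }(0,T)\times\Omega,\\
z=u\1_\Gamma,\quad u\ge0,& \text{on }(0,T)\times\partial\Omega,\\
z(0)=0,
\end{cases}
\end{equation}
where $\Omega\subset\R^d$, $d\ge 2$, is a smooth bounded domain, $\Gamma$ is a nonempty open part of its boundary, and $L$ is uniformly elliptic with smooth time-independent coefficients. Three points set the scene.
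\begin{itemize}
\item[1.] Without the sign constraint, \eqref{sys} is approximately controllable in every time and from every $\Gamma$. Geometry plays no role.
\item[2.] With the constraint, all states are nonnegative. Following Schanbacher \cite{Sch}, one calls a positive system \emph{approximately positive controllable} if the states reachable from zero are dense in the positive cone.
\item[3.] For the whole state of \eqref{sys} this fails. One may still ask for it on a subset $\Sigma\subset\Omega$, as in regional control \cite{EJ}: on which sets can an arbitrary temperature profile be produced by heating alone?
\end{itemize}

Abstract criteria for positive controllability of boundary control systems were given in \cite{BBEM,EK}. El Gantouh \cite{ElG} proposed a test that uses only the Dirichlet operators at large real frequencies, and applied it to transport and heat networks. That work is our starting point. Its conclusion that a cascade of heat equations is approximately positive controllable does not hold (Example \ref{ex-rod}), and this led us to the question in item 3. For parabolic equations, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} and Pighin and Zuazua \cite{PZ} showed that nonnegative controls reach positive steady states and trajectories after a waiting time. Arbitrary nonnegative profiles can be approximated on the support of a distributed control, or by moving that support \cite{FK}; obstructions outside the support are proved in \cite{FK,PTZ}. We know of no earlier result that produces arbitrary nonnegative profiles on a continuum at positive distance from the actuators, or that describes the sets on which this is possible.

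We find that the answer is one of geometrical optics. Measure distances in $\cOm$ with the metric $(a_{ij})^{-1}$, and call $x\in\Sigma$ a \emph{first-arrival point} if it is the unique point of $\Sigma$ nearest to some $y\in\cGa$. Our results are as follows.
\begin{itemize}
\item[(i)] Let $\Sigma$ be a compact smooth hypersurface whose normal geodesics almost never graze $\partial\Omega$. Let $1\le p<d/(d-2)$, or let $p<\infty$ and the geometry be analytic. Theorem \ref{T1} shows that the reachable profiles are dense in $L^p_+(\Sigma)$ if and only if almost every point of $\Sigma$ is a first-arrival point. There is then no waiting time. The theorem also identifies the largest controllable part of any such $\Sigma$, and shows that for traces on $\Sigma$ the real-frequency test is necessary and sufficient.
\item[(ii)] Theorem \ref{T2} shows that no thicker targets are possible. A compact subset of $\Omega$ on which positive controllability holds, for any measure of full support, lies on a wave front issued from $\cGa$ and has finite $(d-1)$-dimensional measure.
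\end{itemize}
Thus the sign constraint imposes on a diffusion a condition on rays, of a kind familiar for waves \cite{BLR}. One may also read (i) as a version with positivity of the Runge theorem for the heat equation \cite{Jones}.

The proof starts from Varadhan's formula \cite{Var}, which says that a short impulse at $y$ concentrates on the points of $\Sigma$ nearest to $y$; see \cite{BMM} for recent geometric uses of this formula with nonconstant boundary data. This gives (ii), but neither direction of (i). The rays may focus on $\partial\Omega$ for a set of positive measure in $\Sigma$, and the impulse responses then live on sets of unbounded eccentricity, to which Lebesgue's differentiation theorem does not apply. Also, ties between nearest points are invisible at the logarithmic scale. We deal with both problems by constructing coordinates in which the responses are controlled by the sections of a convex function. Up to null sets, first-arrival points become exposed points of its graph. Sufficiency then follows from an $L^p$ covering lemma for sections, and necessity from the disintegration theorem of Caravenna and Daneri \cite{CD}.

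Section \ref{S2} contains the statements. Section \ref{S3} gives the representation of solutions and the convex model, and Section \ref{S4} the proofs of the theorems. Section \ref{S5} treats semilinear equations, the cost of the controls, and examples. The kernel estimates and the covering lemma are proved in the Appendix.

\section{Main results}\label{S2}

Throughout, $\Omega\subset\R^d$ is bounded, open and connected with $C^\infty$ boundary, and $n:=d-1\ge1$. The coefficients of $L$ belong to $C^\infty(\cOm)$, and $(a_{ij})$ is symmetric and positive definite on $\cOm$. Let $A$ be the Dirichlet realization of $L$ and $s(A)$ its principal eigenvalue. Let $U_+$ be the cone of nonnegative functions in $C_c^\infty(\Gamma)$. For $\mu>s(A)$ and $v\in U_+$, we write $D_\mu v$ for the solution of $(\mu-L)w=0$ with $w=v$ on $\partial\Omega$. Controls are nonnegative functions in $C_c^\infty((0,T)\times\Gamma)$. By \eqref{rep} below, allowing nonnegative measures would not change any closure that we consider.

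We equip $\cOm$ with the Riemannian metric $g=(a_{ij})^{-1}$ and write $\dist$ for the infimum of the lengths of curves in $\cOm$. For a compact set $\Sigma\subset\Omega$ and $y\in\partial\Omega$, put
\[
r(y):=\dist(y,\Sigma),\qquad N(y):=\{x\in\Sigma:\ \dist(x,y)=r(y)\}.
\]
The cones of reachable profiles are
\[
\calR_T:=\{z(T)|_\Sigma:\ z\text{ solves \eqref{sys}}\},\qquad \calR:=\bigcup_{T>0}\calR_T .
\]

\begin{definition}
A point $x\in\Sigma$ is a first-arrival point if $N(y)=\{x\}$ for some $y\in\cGa$. The set of these points is denoted by $\Sigma_\Gamma$.
\end{definition}

The set $\Sigma_\Gamma$ is a projection of a Borel set, hence measurable. We use the following assumptions.
\begin{itemize}
\item[{\bf (H1)}] $\Sigma\subset\Omega$ is a compact embedded $C^\infty$ hypersurface, with or without boundary. Its surface measure is denoted by $\sigma$.
\item[{\bf (H2)}] For $\sigma$-a.e.\ $x\in\Sigma$, neither of the two geodesics normal to $\Sigma$ at $x$ is tangent to $\partial\Omega$ at its first contact with $\partial\Omega$.
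\item[{\bf (H3)}] Either $1\le p<d/(d-2)$, which for $d=2$ means $1\le p<\infty$; or $1\le p<\infty$ and $\partial\Omega$, $\Sigma$ and the $a_{ij}$ are real analytic, the latter near $\cOm$.
\end{itemize}
For $E\subset\Sigma$, let $L^p_+(E)$ be the cone of nonnegative functions in $L^p(\Sigma)$ that vanish off $E$. The case $E=\Sigma$ of the first theorem characterizes approximate positive controllability on $\Sigma$.

\begin{theorem}\label{T1}
Assume {\bf (H1)}--{\bf (H3)}. Let $E\subset\Sigma$ be measurable, $T>0$ and $\omega>s(A)$. The following assertions are equivalent, closures being taken in $L^p(\Sigma)$.
\begin{itemize}
\item[(a)] $L^p_+(E)\subset\overline{\calR}$.
\item[(b)] $L^p_+(E)\subset\overline{\calR_T}$.
\item[(c)] For every $\varphi\in L^{p'}(\Sigma)$,
\[
\int_\Sigma\varphi\,D_\mu v\,d\sigma\le0\quad\forall\,v\in U_+,\ \mu\ge\omega\qquad\Longrightarrow\qquad\varphi\le0\ \text{ a.e.\ on }E.
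\]
\item[(d)] Almost every point of $E$ is a first-arrival point.
\end{itemize}
If {\rm(d)} fails, there are a compact set $E'\subset E$ with $\sigma(E')>0$ and a constant $C$ such that
\begin{equation}\label{obs}
\int_{E'}f\,d\sigma\le C\int_{\Sigma\setminus E'}f\,d\sigma\qquad\forall\,f\in\calR .
\end{equation}
\end{theorem}

The second theorem needs none of {\bf (H1)}--{\bf (H3)}.

\begin{theorem}\label{T2}
Let $m$ be a finite positive Borel measure with compact support $\Sigma\subset\Omega$. If $\calR$ is dense in $L^p_+(m)$ for some $1\le p<\infty$, then $\Sigma=\bigcup_{y\in\cGa}N(y)$, and $\Sigma$ is contained in finitely many Lipschitz graphs over hyperplanes.
\end{theorem}

\begin{remark}
(1) The identity in Theorem \ref{T2} places $\Sigma$ on the boundary of $\bigcup_{y\in\cGa}\{\dist(\cdot,y)<r(y)\}$. This is the front, at time $0$, of waves emitted from each $y\in\cGa$ at time $-r(y)$.

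(2) For constant $a_{ij}$, {\bf (H2)} always holds if $\Omega$ is convex, and in any $\Omega$ it holds for almost every translate of $\Sigma$ contained in $\Omega$. Indeed, by Sard's theorem almost no line of a given direction is tangent to $\partial\Omega$, and Fubini's theorem applies. The assumption excludes, for instance, an involute of a convex hole in a planar domain.

(3) The implication (a)$\Rightarrow$(c) is not a general property of positive systems. The equation $z_t=z_x$ on $(0,1)$ with $z(t,1)=u(t)$ is approximately positive controllable, whereas the functions $D_\mu1=e^{-\mu(1-x)}$ generate only nondecreasing profiles. So the test of \cite[Theorem 2.2]{ElG} is not necessary in the generality stated there, and we do not use that theorem.
\end{remark}

\section{Well-posedness and local structure}\label{S3}

We write $f\asymp h$ when $c\,h\le f\le Ch$. The positive constants $c,C,\eta$ may change from line to line.

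\subsection{The Poisson kernel}
Let $H(t,x,w)$ be the kernel of $e^{tA}$ with respect to the volume of $g$. For $y\in\partial\Omega$ let $P(t,x,y)$ be its derivative in $w$ along the inner unit normal $\nu$ at $y$. By Hopf's lemma $P>0$ for $x\in\Omega$. System \eqref{sys} has a unique smooth solution, and Green's formula gives
\begin{equation}\label{rep}
z(T,x)=\int_0^T\!\!\int_\Gamma P(t,x,y)\,u(T-t,y)\,dS(y)\,dt .
\end{equation}
Hence $\overline{\calR_T}$ is the closed convex cone generated by the functions $P(t,\cdot,y)$ with $0<t\le T$ and $y\in\cGa$. The kernel of $D_\mu$ is $P_\mu:=\int_0^\infty e^{-\mu t}P\,dt$.

The next lemma is of classical type \cite{Var,Mol}. Since it concerns boundary points of a possibly nonconvex domain, we prove it in the Appendix.

\begin{lemma}\label{L-ker}
Let $K\subset\Omega$ be compact.
\begin{itemize}
\item[(i)] $-4t\log P(t,x,y)\to\dist(x,y)^2$ as $t\to0$, uniformly on $K\times\partial\Omega$.
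\item[(ii)] For each $t_0>0$, $P(t,x,y)\asymp e^{s(A)t}$ on $[t_0,\infty)\times K\times\partial\Omega$.
\item[(iii)] Suppose that $x_0\in\Omega$ and $y_0\in\partial\Omega$ are joined by finitely many shortest paths $\gamma_j$. Suppose that each meets $\partial\Omega$ only at $y_0$, transversally, and that its endpoints are not conjugate. For $(x,y)$ near $(x_0,y_0)$, let $\ell_j(x,y)$ be the length of the geodesic close to $\gamma_j$ from $x$ to $y$. Then there are smooth $\alpha_j>0$ such that, uniformly near $(x_0,y_0)$ as $t\to0$,
\[
P(t,x,y)=t^{-\frac d2-1}\sum_j\big(\alpha_j(x,y)+O(t)\big)e^{-\ell_j(x,y)^2/4t}.
\]
\end{itemize}
\end{lemma}

If a finite measure $m$ has compact support $\Sigma\subset\Omega$, then balls of a fixed radius centered on $\Sigma$ have measure bounded below. So (i) gives
\begin{equation}\label{mass}
-4t\log\int_\Sigma P(t,\cdot,y)\,dm\to r(y)^2\qquad(t\to0),\quad\text{uniformly in }y\in\partial\Omega .
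\end{equation}

\subsection{Two lemmas on convex functions}
Let $F\in C^1(\R^n)$ be convex, with Legendre transform $F^*$. Its \emph{faces} are the nonempty convex sets $\{\nabla F=y\}$. A point is \emph{exposed} if its face is a singleton. We put
\[
B_y(\xi):=F(\xi)+F^*(y)-\langle\xi,y\rangle\ge0,
\]
and denote Lebesgue measure by $|\cdot|$. The first lemma is proved in the Appendix.

\begin{lemma}\label{L-cov}
Let $Q$ be a nonempty compact set of exposed points, and let $1<p<\frac{n+1}{n-1}$. There are positive measures $m_k$, $k\ge1$, on $\nabla F(Q)$, of mass at most $Ck^n$, such that the functions $\Phi_{k,a}:=\int e^{-akB_y}\,dm_k(y)$ have the following properties. First, $\Phi_{k,1}\ge c$ on $Q$ for all $k$. Second, for each $a>0$ the family $(\Phi_{k,a})_k$ is bounded in $L^p(\R^n)$ and, as $k\to\infty$, tends to $0$ uniformly outside every neighborhood of $Q$.
\end{lemma}

We shall use the following consequence of the main theorem of Caravenna and Daneri \cite{CD}.
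\begin{itemize}
\item[{\bf (CD)}] Let $Q\subset\R^n$ be a bounded Borel set with $|Q|>0$. Disintegrate Lebesgue measure on $Q$ with respect to $\nabla F$. Then almost every conditional probability $\rho_y$ is absolutely continuous with respect to the Hausdorff measure on the face $\{\nabla F=y\}$ of the same dimension as that face.
\end{itemize}
Call a Borel function $h\ge0$ \emph{facewise exponential} if on each face it is either zero or the exponential of an affine function.

\begin{lemma}\label{L-face}
Let $Q$ be a bounded Borel set with $|Q|>0$ that contains no exposed point. There is a compact $Q'\subset Q$ with $|Q'|>0$ such that $\int_{Q'}h\le\int_{Q\setminus Q'}h$ for every facewise exponential $h$.
\end{lemma}

\begin{proof}
For $\xi\in Q$ let $\tau(\xi)$ be the infimum over $v\in\R^n$ of $\rho_{\nabla F(\xi)}\{\xi':\langle v,\xi'-\xi\rangle\ge0\}$. This quantity is upper semicontinuous in $v$, so rational $v$ suffice and $\tau$ is measurable. By {\bf (CD)}, $\rho_y$ has a density on a face of positive dimension. At a Lebesgue point where this density is positive we have $\tau>0$. Moreover $\rho_y$ has no atoms. Hence there are $\tau_0,\eps>0$ and a set of positive measure on which
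\[
\tau(\xi)\ge2\tau_0,\qquad \rho_{\nabla F(\xi)}\{\xi':|\xi'-\xi|\le\eps\}\le\tau_0 .
\]
Let $Q'$ be a compact subset of it with positive measure and diameter less than $\eps$. If $\xi\in Q'$ and $y=\nabla F(\xi)$, then $\rho_y(Q')\le\tau_0$ and $\rho_y\{h\ge h(\xi)\}\ge2\tau_0$. Therefore
\[
\int_{Q\setminus Q'}h\,d\rho_y\ge\tau_0h(\xi)\ge\rho_y(Q')\,h(\xi).
\]
Take the supremum over the points $\xi\in Q'$ of this face, and integrate in $y$.
\end{proof}

\subsection{A convex model near a ray}
Assume {\bf (H1)}--{\bf (H2)}. Let $Z\subset\Sigma$ be a Borel null set containing $\partial\Sigma$ and the exceptional points of {\bf (H2)}. Shortest paths in $\cOm$, parametrized by arc length, are of class $C^1$ \cite{AA}. In particular, a shortest path that reaches $\partial\Omega$ transversally ends there.

A \emph{ray} is a shortest path from a point $x\in\Sigma\setminus Z$ to a point $y\in\partial\Omega$ such that $x\in N(y)$. By the first variation formula it leaves $\Sigma$ normally. So it is a normal geodesic which ends, transversally, at its first contact with $\partial\Omega$. At most two rays start from $x$.

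The endpoints of a ray are not conjugate. To see this, prolong the ray backwards by a small length $\eps$, to a point at distance $\eps$ from $\Sigma$. Every $C^1$-close curve with the same endpoints stays in $\cOm$ and crosses $\Sigma$, so its length is at least $\eps+r(y)$. Thus the prolonged geodesic is locally minimizing, and its interior point $x$ is not conjugate to $y$.

Fix a ray $\gamma$ from $x_0$ to $y_0$. Identify small neighborhoods $U\subset\Sigma$ of $x_0$ and $V\subset\partial\Omega$ of $y_0$ with balls of $\R^n$. Let $\ell(x,y)$ be the length of the geodesic close to $\gamma$ from $x\in U$ to $y\in V$. It is smooth, and
\[
\delta_y(x):=\ell(x,y)-r(y)\ge0 .
\]
The matrix $\ell_{xy}$ is invertible, since $\gamma$ has nonconjugate endpoints and is transversal at both of them. So, for small $U$ and $V$, the equation $\nabla_x\ell(x,\beta(x))=0$ defines a smooth map $\beta:U\to V$, and
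\begin{equation}\label{twist}
|\nabla_x\ell(x,y)|\asymp|y-\beta(x)| .
\end{equation}
The point $\beta(x)$ is the exit point of the normal geodesic from $x$ on the side of $\gamma$. If this geodesic is a ray, then $x$ belongs to the \emph{contact set}
\[
\calC:=\{x\in U:\ \delta_{\beta(x)}(x)=0\}.
\]

\begin{lemma}\label{L-model}
After shrinking $U$ and $V$, there are $\kappa>0$, a convex $F\in C^1(\R^n)$ and a diffeomorphism $\xi$ from $U$ onto a bounded open subset of $\R^n$, with $|\det D\xi|\asymp1$, such that the following hold for $y\in V$.
\begin{itemize}
\item[(i)] For $x\in U$, $\ |y-\beta(x)|^2+B_y(\xi(x))\le C\delta_y(x)$.
\item[(ii)] For $x\in\calC$ and $b=\beta(x)$, we have $\nabla F(\xi(x))=b$, $\ \delta_y(x)\le B_y(\xi(x))$, and
\[
\ell(x,y)=r(b)+\langle\kappa b-\xi(x),y-b\rangle+O(|y-b|^2).
\]
\item[(iii)] If $x\in\calC$ and $\xi(x)$ is exposed, then only one shortest path joins $\beta(x)$ to $\Sigma$, and so $N(\beta(x))=\{x\}$. Conversely, $\xi(x)$ is exposed for almost every $x\in\calC$ such that $N(\beta(x))=\{x\}$.
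\end{itemize}
These properties persist when $U$ and $V$ are shrunk further with $\beta(U)\subset V$.
\end{lemma}

\begin{proof}
We first show that $r$ is semiconcave on $V$. In boundary coordinates $(y,s)\in\R^n\times[0,\infty)$, let $\Theta_h(y,s)=(y+\chi(y,s)h,s)$, where the cutoff $\chi$ equals $1$ near $\overline V\times\{0\}$ and vanishes near $\Sigma$. For small $h\in\R^n$ this is a diffeomorphism of $\cOm$ fixing $\Sigma$. If $\pi$ is a shortest path from $y$ to $\Sigma$, the length of $\Theta_h\circ\pi$ majorizes $r(y+h)$, equals $r(y)$ at $h=0$, and has uniformly bounded second derivatives in $h$. This proves semiconcavity.

Choose $\kappa$ so large that $\psi(y):=\frac\kappa2|y|^2-r(y)$ is strictly convex on $\overline V$ and $M:=\kappa I-\ell_{yy}$ is positive definite. Put
\[
F(\xi):=\max_{y\in\overline V}\big(\langle\xi,y\rangle-\psi(y)\big),\qquad \xi(x):=\kappa\beta(x)-\nabla_y\ell(x,\beta(x)).
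\]
Then $F\in C^1(\R^n)$, $F^*=\psi$ on $\overline V$, and the face of slope $y\in V$ is the subdifferential $\partial\psi(y)$. From $\ell_{xx}+\ell_{xy}D\beta=0$ we get
\[
D\xi=MD\beta-\ell_{xy}^\top=-M\ell_{xy}^{-1}\big(\ell_{xx}+\ell_{xy}M^{-1}\ell_{xy}^\top\big).
\]
At $(x_0,y_0)$ we have $\ell_{xx}\ge0$, so the last factor is positive definite. Hence $\xi$ is a diffeomorphism near $x_0$.

The functions $\delta_y$ are nonnegative and uniformly $C^2$ in $x$. So $|\nabla\delta_y|^2\le C\delta_y$ on a smaller ball $U$, and \eqref{twist} gives $|y-\beta(x)|^2\le C\delta_y(x)$. Let $T_x$ be the affine function tangent at $\beta(x)$ to the convex function $y\mapsto\frac\kappa2|y|^2-\ell(x,y)$. Its slope is $\xi(x)$, and
\[
\delta_y(x)\le\psi(y)-T_x(y)\le\delta_y(x)+C|y-\beta(x)|^2 .
\]
In particular $T_x\le\psi$, which gives $B_y(\xi(x))\le\psi(y)-T_x(y)$. This proves (i). If $x\in\calC$, then $T_x$ supports $\psi$ at $b$. Hence $\nabla F(\xi(x))=b$ and $B_y(\xi(x))=\psi(y)-T_x(y)$. With Taylor's formula for $\ell(x,\cdot)$ at $b$, this proves (ii).

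Let $x\in\calC$ with $\xi(x)$ exposed. Then $r$ is differentiable at $b=\beta(x)$. Let $\pi$ be any shortest path from $b$ to $\Sigma$. For a tangent vector $h$ and $s\downarrow0$,
\[
r(b+sh)-r(b)\le\dist(b+sh,\pi(s))-s\le s\big(|\pi'(0)-h|_g-1\big)+o(s).
\]
It follows that $dr(b)h=-g(\pi'(0),h)$ for all $h$. An inward unit vector is determined by its tangential part. So $\pi$ has the same initial velocity as the transversal geodesic from $b$ to $x$, and coincides with it. For the converse, consider the nonexposed points $\xi(x)$ with $x\in\calC$ and $N(\beta(x))=\{x\}$. They form a Borel set which meets each face at most once, and which meets only faces of positive dimension. By {\bf (CD)} it is null.
\end{proof}

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem \ref{T1}}
Clearly (b) implies (a). If $\varphi$ is nonpositive on $\calR$ as a functional, it satisfies the premise of (c). So (c) implies (a), by the Hahn--Banach theorem. It remains to prove that (d) implies (b) and (c), and that \eqref{obs} holds when (d) fails. The latter contradicts (a), since \eqref{obs} keeps $\1_{E'}$ out of $\overline\calR$.

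\medskip
\noindent{\it Sufficiency.} Let $\varphi\in L^{p'}(\Sigma)$ be nonpositive on $\calR_T$, or satisfy the premise of (c). In either case, using Lemma \ref{L-ker}(ii) for $t\ge T$ in the first,
\begin{equation}\label{dual}
\int_\Sigma\varphi\,P_\mu(\cdot,y)\,d\sigma\le Ce^{-\mu T/2}\qquad\text{for }y\in\cGa\text{ and large }\mu .
\end{equation}
We show that \eqref{dual} forces $\varphi\le0$ a.e.\ on $\Sigma_\Gamma$. Under (d) this gives (c), and it gives (b) by the Hahn--Banach theorem. Since $L^\infty(\Sigma)\subset L^q(\Sigma)$ for all $q$, we may assume $p>1$.

\smallskip
{\it Step 1: localization.} Suppose that $\varphi>0$ on a subset of $\Sigma_\Gamma$ of positive measure. Each $x\in\Sigma_\Gamma\setminus Z$ is the origin of a ray ending at some $y\in\cGa$ with $N(y)=\{x\}$. The unit normal bundle of $\Sigma$ is second countable, so countably many local models account for all rays. By Lemma \ref{L-model}(iii), one of these models contains a compact set $K\subset\calC$ such that
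\[
\sigma(K)>0,\qquad\inf_K\varphi>0,\qquad\beta(K)\subset\cGa,\qquad Q:=\xi(K)\text{ consists of exposed points}.
\]
Let $x_1$ be a density point of $K$. Only one shortest path joins $\beta(x_1)$ to $\Sigma$. So we can shrink $U$ and $V$ around $x_1$ and $\beta(x_1)$ until Lemma \ref{L-ker}(iii) holds on $U\times V$ with the single phase $\ell$. Since $N(\beta(x_1))=\{x_1\}$, we can then intersect $K$ with a small closed ball about $x_1$ so that
\[
\dist(x,y)\ge r(y)+\eta\qquad\text{for }x\in\Sigma\setminus U,\ y\in\beta(K).
\]

Put $\mu=k^2$. For fixed $t_0>0$ and large $k$, Laplace's method gives
\[
\int_0^{t_0}t^{-\frac d2-1}e^{-k^2t-\ell^2/4t}\,dt\asymp k^{n/2}e^{-k\ell}.
\]
The times $t\ge t_0$ contribute $O(e^{-k^2t_0/2})$ to $P_\mu$. Off $U$ we use Lemma \ref{L-ker}(i) and the inequality $k^2t+s^2/4t\ge ks$. We find that, uniformly in $y\in\beta(K)$, the function $k^{-n/2}e^{kr(y)}P_\mu(\cdot,y)$ is comparable to $e^{-k\delta_y}$ on $U$ and is $O(e^{-\eta k})$ on $\Sigma\setminus U$. Thus \eqref{dual} yields
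\begin{equation}\label{key}
c\int_Ke^{-k\delta_y}\,d\sigma\le\int_U\varphi_-\,e^{-k\delta_y}\,d\sigma+Ce^{-\eta k},\qquad y\in\beta(K).
\end{equation}

\smallskip
{\it Step 2: the case $p<\frac d{d-2}=\frac{n+1}{n-1}$.} Let $f=\varphi_-\circ\xi^{-1}$ on $\xi(U)$ and $f=0$ elsewhere. Then $f\in L^1\cap L^{p'}(\R^n)$ vanishes on $Q$. By Lemma \ref{L-model}(i)--(ii), \eqref{key} implies that for some $a>0$
\[
c\int_Qe^{-kB_y}\le\int_{\R^n}f\,e^{-akB_y}+Ce^{-\eta k},\qquad y\in\nabla F(Q).
\]
Integrate against the measure $m_k$ of Lemma \ref{L-cov}:
\[
c|Q|\le\int_{\R^n}f\,\Phi_{k,a}+Ck^ne^{-\eta k}.
\]
Letting $k\to\infty$, we get $c|Q|\le C\|f\|_{L^{p'}(O)}$ for every open $O\supset Q$, with constants independent of $O$. The right side tends to $0$ as $O$ decreases to $Q$. This is a contradiction.

\smallskip
{\it Step 3: the analytic case.} In analytic coordinates $\beta$ is analytic on the ball $U$. Suppose that $\det D\beta\equiv0$. Off a null set $\beta$ has locally constant rank, so almost every $x\in K$ lies on a curve along which $\beta$ is constant. Then $\ell(\cdot,\beta(x))$ is constant along this curve, contrary to $N(\beta(x))=\{x\}$. Hence $\det D\beta\ne0$ almost everywhere.

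Choose a density point $x_2\in K$ which is a Lebesgue point of $\varphi_-$ and satisfies $\det D\beta(x_2)\ne0$. Put $y=\beta(x_2)$. The matrix $\ell_{xx}(x_2,y)$ is nonnegative and invertible, and $N(y)=\{x_2\}$. Hence $\delta_y(x)\asymp|x-x_2|^2$ on $U$. The left side of \eqref{key} is then at least $ck^{-n/2}$, while the right side is $o(k^{-n/2})$ because $\varphi_-(x_2)=0$. This is again a contradiction.

\medskip
\noindent{\it Necessity.} Assume that (d) fails. Passing to a subset, we may assume that $E$ is Borel, has positive measure, and is disjoint from $\Sigma_\Gamma\cup Z$.

\smallskip
{\it Step 4: choice of $E'$.} Let $x_0\in E$ be a density point. Let $\gamma_j$ be the rays from $x_0$ that end in $\cGa$; there are at most two, and possibly none. Take their local models with a common $U$, and with the $V_j$ equal or disjoint according as the endpoints coincide or not. If these sets are small, Lemma \ref{L-ker}(iii) gives, for small $t$,
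\begin{equation}\label{two}
P(t,x,y)\asymp\sum_{j:\,y\in V_j}G_j(t,x,y)\quad\text{on }U\times\bigcup_jV_j,\qquad G_j:=t^{-\frac d2-1}e^{-\ell_j^2/4t}.
\end{equation}
By compactness, $x_0$ has a compact neighborhood $U'\subset U$ such that
\begin{equation}\label{far}
\dist(x,y)\ge r(y)+\eta\qquad\text{for }x\in U',\ y\in\cGa\setminus\bigcup_jV_j .
\end{equation}

We claim that there is a compact $E'\subset E\cap U'$ of positive measure such that, for each $j$, one of the following holds:
\begin{itemize}
\item[(I)] $\ell_j(x,y)\ge r(y)+\eta$ for all $x\in E'$ and $y\in V_j\cap\cGa$;
\item[(II)] $E'\subset\calC_j$, and $\int_{E'}h\circ\xi_j\,d\sigma\le C\int_{\calC_j\setminus E'}h\circ\xi_j\,d\sigma$ whenever $h$ is facewise exponential for $F_j$.
\end{itemize}
Both properties pass to subsets of $E'$, so we can treat the indices in turn. Put $X_j=\calC_j\cap\beta_j^{-1}(\cGa)$. If the current set has a compact subset of positive measure disjoint from $X_j$, that subset satisfies (I), by compactness and Lemma \ref{L-model}(i). Otherwise almost all of the current set lies in $X_j$. A point $x\in E\cap X_j$ is not a first-arrival point, so $\xi_j(x)$ is not exposed, by Lemma \ref{L-model}(iii). Lemma \ref{L-face} then gives (II). The claim follows.

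\smallskip
{\it Step 5: no kernel concentrates on $E'$.} By \eqref{rep} it suffices to prove \eqref{obs} for the functions $P(t,\cdot,y)$ with $t>0$ and $y\in\cGa$. Suppose, to the contrary, that along a sequence of pairs $(t,y)$
\begin{equation}\label{conc}
\int_{\Sigma\setminus E'}P(t,\cdot,y)\,d\sigma=o\Big(\int_{E'}P(t,\cdot,y)\,d\sigma\Big).
\end{equation}
Lemma \ref{L-ker}(ii) shows that $t\to0$. By Lemma \ref{L-ker}(i), \eqref{mass} and \eqref{far}, eventually $y\in\bigcup_jV_j$. By \eqref{two} and \eqref{conc}, along a subsequence there is a fixed $j$ with $y\in V_j$ and $\int_{E'}G_j\ge c\int_\Sigma P$. In view of \eqref{mass}, this rules out (I). Thus (II) holds for this $j$, which we drop from the notation. With $S:=\ell(\cdot,y)^2/4$, \eqref{two} and \eqref{conc} give
\begin{equation}\label{conc2}
\int_{U\setminus E'}e^{-S/t}\,dx=o\Big(\int_{E'}e^{-S/t}\,dx\Big).
\end{equation}

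Let $0\le\chi\in C_c^\infty(U)$ equal $1$ on $U'$. Integration by parts and \eqref{conc2} give
\[
\int_U\chi|\nabla S|^2e^{-S/t}\,dx=t\int_U\operatorname{div}(\chi\nabla S)\,e^{-S/t}\,dx\le Ct\int_{E'}e^{-S/t}\,dx .
\]
By \eqref{twist} and Chebyshev's inequality, there is a constant $\Lambda$ such that at least half of $\int_{E'}e^{-S/t}$ comes from
\[
W:=\{x\in\calC:\ |y-\beta(x)|\le\Lambda\sqrt t\}.
\]
For $x\in W$, Lemma \ref{L-model}(ii) gives
\[
4S(x)=r(b)^2+2r(b)\langle\kappa b-\xi(x),y-b\rangle+O(t),\qquad b=\nabla F(\xi(x)).
\]
On a face, $b$ is constant and the main term is affine in $\xi$. Hence $\1_We^{-S/t}\asymp h\circ\xi$ on $\calC$ for a facewise exponential $h$, with constants independent of $(t,y)$. By (II),
\[
\int_{E'}e^{-S/t}\,dx\le2\int_{E'\cap W}e^{-S/t}\,dx\le C\int_{U\setminus E'}e^{-S/t}\,dx .
\]
This contradicts \eqref{conc2} and proves \eqref{obs}. \qed

\subsection{Proof of Theorem \ref{T2}}
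Suppose that $x_0\in\Sigma$ lies in no $N(y)$ with $y\in\cGa$. By compactness, $\dist(x,y)\ge r(y)+\eta$ for all $y\in\cGa$ and all $x$ in a closed neighborhood $K$ of $x_0$ in $\Sigma$. Both $K$ and the nonempty relatively open set $\Sigma\setminus K$ have positive measure. Lemma \ref{L-ker}(i) and \eqref{mass} for small $t$, and Lemma \ref{L-ker}(ii) for the other $t$, give
\[
\int_KP(t,\cdot,y)\,dm\le C\int_{\Sigma\setminus K}P(t,\cdot,y)\,dm,\qquad t>0,\ y\in\cGa .
\]
So $\1_K\notin\overline\calR$, a contradiction. This proves the first assertion.

Fix a small $\eps_0>0$. Given $x\in\Sigma$, choose $y$ with $x\in N(y)$, and let $w$ be the point at distance $\eps_0$ from $x$ on a shortest path to $y$. The open geodesic ball of radius $\eps_0$ about $w$ misses $\Sigma$. It contains a Euclidean ball with center $x+\eps_1e(x)$ and radius $\eps_1$, where $|e(x)|=1$ and $\eps_1>0$ does not depend on $x$. Hence $\langle x'-x,e(x)\rangle\le|x'-x|^2/(2\eps_1)$ for all $x'\in\Sigma$. Split $\Sigma$ into finitely many parts of diameter at most $\eps_1/2$, on each of which $|e(x)-e|\le1/4$ for a fixed unit vector $e$. Two points of one part satisfy $|\langle x'-x,e\rangle|\le|x'-x|/2$. So this part lies on a Lipschitz graph over $e^\perp$. \qed

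\section{Application}\label{S5}

\subsection{Semilinear equations and the waiting time}
Consider $\partial_tz=Lz+h(z)$ with $h:\R\to\R$ globally Lipschitz, an initial state in $L^\infty(\Omega)$, and the boundary condition of \eqref{sys}. Let $\bar z$ be the solution with $u=0$.

\begin{corollary}
Assume {\bf (H1)}--{\bf (H3)} and let $T>0$. The closure in $L^p(\Sigma)$ of the profiles $z(T)|_\Sigma$ reached with nonnegative controls equals $\bar z(T)|_\Sigma+L^p_+(\Sigma)$ if and only if $\sigma(\Sigma\setminus\Sigma_\Gamma)=0$. In that case the minimal time for approximating a target $f\in L^p(\Sigma)$ is
\[
\inf\{T>0:\ \bar z(T)\le f\text{ a.e.\ on }\Sigma\}.
\]
\end{corollary}

\begin{proof}
The difference $w=z-\bar z$ solves $\partial_tw=Lw+qw$, where $|q|$ is at most the Lipschitz constant $\Lambda$ of $h$. Let $w_0$ solve \eqref{sys} with the same control. If this control vanishes before time $T-\tau$, the comparison principle gives
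\[
e^{-\Lambda\tau}w_0(T)\le w(T)\le e^{\Lambda\tau}w_0(T).
\]
For sufficiency, apply Theorem \ref{T1}(b) in time $\tau$ and let $\tau\to0$. For necessity, take $\tau=T$ and note that \eqref{obs} passes from $w_0(T)$ to $w(T)$ with a larger constant.
\end{proof}

\subsection{Uniform approximation and its cost}
In the convex Euclidean case the controls can be written down, and their size can be estimated from both sides.

\begin{proposition}
Let $L=\Delta$, let $\Omega$ be convex, $\Gamma=\partial\Omega$ and $T>0$. Let $\Sigma$ be the boundary of a $C^\infty$ convex body in $\Omega$. For a $1$-Lipschitz $f:\Sigma\to[0,1]$, consider the infimum of $\|u\|_{L^1}$ over the controls with $\max_\Sigma|z(T)-f|\le\eps$. Let $J(\eps)$ be its supremum over $f$. Then, for small $\eps$,
\[
e^{c/\eps^2}\le J(\eps)\le e^{C/\eps^2}.
\]
\end{proposition}

\begin{proof}
The exit map $\beta:\Sigma\to\partial\Omega$ along outer normals is a diffeomorphism, whose inverse is the metric projection. Lemma \ref{L-ker}(iii) holds on all of $\Sigma\times\partial\Omega$ with $\ell=|x-y|$. By convexity, the smooth function $|x-y|^2-r(y)^2$ is at least $|x-\beta^{-1}(y)|^2$, and it vanishes at $y=\beta(x)$. Laplace's method therefore gives a smooth $w>0$ such that, uniformly in $x\in\Sigma$ and $f$,
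\[
\int_{\partial\Omega}P(t,x,y)\,v_t(y)\,dS(y)=f(x)+O(\sqrt t),\qquad v_t:=t^{3/2}e^{r^2/4t}\,w\cdot(f\circ\beta^{-1}).
\]
Take $t=c\eps^2$ and smooth the impulse $v_t$ applied at time $T-t$. This proves the upper bound.

For the lower bound, fix $x_0\in\Sigma$ and a ball $O\Subset\Omega$ centered at $x_0$. For small $h$ choose $x_\pm\in\Sigma$ with $h\le|x_\pm-x_0|\le2h$ and $|x_++x_--2x_0|\le Ch^2$. Then $\min_\pm|x_\pm-y|^2\le|x_0-y|^2+Ch^2$ for $y\in\partial O$. By Lemma \ref{L-ker}, the Poisson kernel $P^O$ of $O$ satisfies
\[
P^O(t,x_0,y)\le C\sum_\pm P^O(t,x_\pm,y)\quad(h^2\le t\le T),\qquad P^O(t,x_0,y)\le Ce^{-c/h^2}\quad(t\le h^2).
\]
Represent $z$ in $O$ by \eqref{rep}, and use $0\le z\le C\|u\|_{L^1}$ on $(0,T)\times\partial O$. We get
\[
z(T,x_0)\le C_1\big(z(T,x_+)+z(T,x_-)\big)+Ce^{-c/h^2}\|u\|_{L^1}.
\]
For $f=(h-|\cdot-x_0|)_+$ and $h=(2C_1+2)\eps$, this gives $\|u\|_{L^1}\ge c\,\eps\,e^{c/\eps^2}$.
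\end{proof}

\subsection{Examples}

\begin{example}
Let $L=\Delta$, let $\Omega$ be convex, and assume {\bf (H1)} and {\bf (H3)}. If $\Sigma$ is part of the boundary of a convex body in $\Omega$ and its outer normals all leave $\Omega$ through $\cGa$, then $\Sigma_\Gamma=\Sigma$. So every nonnegative profile on $\Sigma$ can be approximated, in any time, however far $\Sigma$ is from $\Gamma$.

Uniqueness of the nearest point matters. Suppose that $\Omega\subset\{x_d>0\}$ and that $\Gamma\subset\{x_d=0\}$ is a flat neighborhood of $0$. For $0<R_0<R$ and small $|a|$, suppose that $\Omega$ contains the dome
\[
\Sigma_a=\big\{\big(x',\,a+\sqrt{R^2-|x'|^2}\big):\ |x'|\le R_0\big\}.
\]
For $x\in\Sigma_a$ and $y\in\cGa$,
\[
|x-y|^2=2a\sqrt{R^2-|x'|^2}-2\langle x',y\rangle+R^2+a^2+|y|^2 .
\]
If $a<0$ this is strictly convex in $x'$, and $x$ is its unique minimizer for $y=|a|x'/\sqrt{R^2-|x'|^2}\in\Gamma$. If $a\ge0$ it is concave and has no strict interior minimum. Thus positive controllability on $\Sigma_a$ holds exactly when $a<0$. It fails for $a=0$, although every point of $\Sigma_0$ is nearest to $0$.
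\end{example}

\begin{example}\label{ex-rod}
In the cascade of \cite[Lemma 5.6]{ElG}, the first component solves $\partial_tz_1=c_1\partial_x^2z_1-q_1z_1$ on $(0,1)$ with $\partial_xz_1(t,0)=0$ and $\partial_xz_1(t,1)=bu(t)\ge0$. Start from zero. The maximum principle applied to $\partial_xz_1$ shows that $z_1(t,\cdot)$ is nondecreasing. This property is preserved by $L^2$ limits, so the cascade is not approximately positive controllable.
\end{example}

\section{Conclusions}

Under {\bf (H1)}--{\bf (H3)}, nonnegative boundary controls can shape a diffusion on an interior hypersurface exactly on its set of first-arrival points, up to null sets, and this set is detected by a test at real frequencies. On compact interior sets of Hausdorff dimension greater than $d-1$, positive controllability always fails.

Three questions are not settled here. We do not know whether the range $p<d/(d-2)$ is optimal for nonanalytic geometries; it is used only for sufficiency. Hypersurfaces that violate {\bf (H2)} would require the asymptotics of rays that creep along the boundary. Finally, for targets of higher codimension we have proved only the necessary condition of Theorem \ref{T2}.

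\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{lemma}{0}\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{L-ker}}
By Hopf's lemma and compactness, $P(t_0,\cdot,y)$ is comparable to the principal eigenfunction of $A$, uniformly in $y$. The comparison principle gives (ii). For (iii) and (i) we combine a parametrix with the weighted energy method, as in \cite{Gri}. Let $L^*$ be the adjoint of $L$ with respect to the volume of $g$. It equals $\Delta_g$ plus lower order terms.

\smallskip
{\it Step 1: an error estimate.} Let $0<t\le1$ and $y\in\cOm$. Let $w$ solve $(\partial_s-L^*)w=f$ in $(0,t]\times\Omega$ with zero initial and boundary values. Suppose that $|f(s,\cdot)|\le Me^{-\phi^2/4s}$ for a function $\phi\ge0$, and that $\phi+\dist(\cdot,y)\ge l\ge0$ wherever $f\ne0$. We claim that, for $l$ in a bounded range,
\begin{equation}\label{err}
|w(t,y)|+|\nabla w(t,y)|\le CM\,t^{-C_0}e^{-l^2/4t},
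\end{equation}
where $C_0$ depends only on $\Omega$ and $L$.

Put $t'=t+t^2$ and $\zeta=-\dist(\cdot,y)^2/(4(t'-s))$. Then $\partial_s\zeta+|\nabla\zeta|_g^2\le0$ and $|\nabla\zeta|_g\le C/(t'-s)$. Multiplying the equation by $we^{2\zeta}$ and integrating by parts, also in the drift term, we get
\[
\frac d{ds}\|we^\zeta\|_{L^2}\le\frac C{t'-s}\|we^\zeta\|_{L^2}+\|fe^\zeta\|_{L^2}.
\]
Since $\frac{a^2}s+\frac{b^2}{t'-s}\ge\frac{(a+b)^2}{t'}$, we have $|f|e^\zeta\le Me^{-l^2/4t'}\le CMe^{-l^2/4t}$. Gronwall's lemma loses only the factor $(t'/t^2)^C$. On the cylinder $\{t-t^2\le s\le t,\ \dist(\cdot,y)\le t\}$ we have $|\zeta|\le1/4$. Rescaled local parabolic estimates, up to the boundary, on this cylinder give \eqref{err}.

\smallskip
{\it Step 2: proof of (iii).} For $(x,y)$ near $(x_0,y_0)$, a shortest path starts in a direction close to that of some $\gamma_j$. It therefore reaches $\partial\Omega$ transversally and ends there. Hence $\dist(x,y)=\min_j\ell_j(x,y)$.

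Extend the coefficients beyond $\cOm$, and let $v_j$ be the initial velocity of $\gamma_j$, scaled so that $\exp_{x_0}v_j=y_0$. For $x$ near $x_0$, $\exp_x$ is a local diffeomorphism on a thin star-shaped neighborhood of $\bigcup_j[0,v_j]$. Pull $L^*$ back to this neighborhood. Solving the usual transport equations, we obtain
\[
(4\pi s)^{-d/2}e^{-\phi^2/4s}\sum_{i=0}^Js^i\theta_i(x,v),\qquad\phi=|v|_{g(x)},\quad\theta_0>0,\quad\theta_0(x,0)=1,
\]
which solves the equation up to $O(s^{J-d/2}e^{-\phi^2/4s})$. Multiply it by a cutoff equal to $1$ near the segments $[0,v_j]$, and push it forward to $\cOm$, summing over preimages.

The support of the result meets $\partial\Omega$ only near $y_0$, where its phases are the $\ell_j(x,\cdot)$. For each $j$, subtract a reflected term of the same form. Its phase $\tilde\ell_j$ solves $|\nabla\tilde\ell_j|_g=1$, with $\tilde\ell_j=\ell_j$ and $\partial_\nu\tilde\ell_j=-\partial_\nu\ell_j>0$ on $\partial\Omega$. Its amplitudes solve the transport equations and agree on $\partial\Omega$ with the truncated incident amplitudes. These problems are noncharacteristic by transversality. Cut the reflected term off at a small distance from $\partial\Omega$.

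The resulting function $H_J$ vanishes on $\partial\Omega$ and tends to the Dirac mass at $x$ as $s\to0$. Each incident phase is the length of a curve in $\cOm$ from $x$, and $\tilde\ell_j\ge\ell_j+c\dist(\cdot,\partial\Omega)$. So every phase satisfies
\[
\phi+\dist(\cdot,y)\ge\dist(x,y).
\]
Where a cutoff varies, this holds with a margin $\eta>0$. For the reflected terms this is clear. For the incident term it follows by compactness, since equality at $(x_0,y_0)$ would produce a shortest path and so force $v\in\bigcup_j[0,v_j]$. The errors due to cutoffs are $O(s^{-C}e^{-\phi^2/4s})$ with $\phi\ge c$, hence $O(e^{-(1-\eps)^2\phi^2/4s})$ for every $\eps\in(0,1)$. Apply \eqref{err} to each error term. For large $J$, the difference $H(t,x,\cdot)-H_J(t,\cdot)$ and its gradient are $O(e^{-\dist(x,y)^2/4t})$ at $y$. Finally,
\[
\partial_\nu H_J(t,y)=(4\pi t)^{-d/2}\sum_j\big(t^{-1}\theta_0\,\ell_j\,|\partial_\nu\ell_j|+O(1)\big)e^{-\ell_j^2/4t},
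\]
which proves (iii).

\smallskip
{\it Step 3: proof of (i).} Truncate the parametrix in a small ball about $x\in K$. Its error is $O(e^{-(1-\eps)^2\dist(x,\cdot)^2/4s})$, so \eqref{err} gives $P\le C_\eps t^{-C_0}e^{-(1-\eps)^2\dist(x,y)^2/4t}$. The same parametrix gives $H(t,x,x')\ge e^{-\dist(x,x')^2/4t}$ for small $t$ and close points $x,x'$ of a compact subset of $\Omega$.

Given $(x_0,y_0)$ and $\eps>0$, join these points by a chain of short geodesics in $\Omega$ of total length at most $\dist(x_0,y_0)+\eps$, the last one being normal to $\partial\Omega$ at $y_0$. Apply the semigroup law with times proportional to the lengths, and restrict the intermediate variables to small balls about the vertices. The lower bound for $H$, and (iii) for the last leg, give
\[
\limsup_{t\to0}\,(-4t\log P)\le(\dist(x_0,y_0)+2\eps)^2
\]
uniformly near $(x_0,y_0)$. Compactness finishes the proof. \qed

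\subsection*{Proof of Lemma \ref{L-cov}}
The argument is an $L^p$ variant of the economic cap coverings of convex geometry \cite{ELR,BL}. For $K\subset\R^n$, write $K^\circ=\{v:\langle v,\cdot\rangle\le1\text{ on }K\}$. We say that a convex body $K$ is \emph{$R$-balanced} at an interior point $y$ if $-(K-y)\subset R(K-y)$, and we let $K_R$ be the set of such points.

The integral in the next lemma is the Holmes--Thompson volume of Funk geometry, see \cite{FVW}, and the exponent is the one known for volume growth in Hilbert geometry \cite{VW}. We give a direct proof, with constants independent of $K$.

\begin{lemma}\label{L-funk}
Let $\theta>(n-1)/2$. For every convex body $K\subset\R^n$ and $R\ge1$,
\[
|K\setminus K_R|\le\frac{2n^2}R|K|,\qquad\int_{K_R}|(K-y)^\circ|\,dy\le C(n,\theta)R^\theta .
\]
\end{lemma}

\begin{proof}
Both assertions are affinely invariant. By John's theorem we may assume $\mathbb B\subset K\subset n\mathbb B$, where $\mathbb B$ is the unit ball. If $y\in(1-\eps)K$, then $\eps\mathbb B\subset K-y\subset2n\mathbb B$. With $\eps=2n/R$ this gives the first inequality, which is trivial for $R\le2n$.

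If $y\in K_R$, then $(1+1/R)y\in K$, so $1-\langle y,v\rangle\ge1/(R+1)$ for $v\in K^\circ$. The map $v\mapsto v/(1-\langle y,v\rangle)$ takes $K^\circ$ onto $(K-y)^\circ$, whence
\[
|(K-y)^\circ|=\int_{K^\circ}(1-\langle y,v\rangle)^{-n-1}\,dv .
\]
By a dyadic decomposition it suffices to show, for small $\eps$, that
\begin{equation}\label{inc}
|X|\le C\eps^{(n+3)/2},\qquad X:=\{(y,v)\in K\times K^\circ:\ \langle y,v\rangle\ge1-\eps\}.
\end{equation}
On $X$, the gauges of $y$ in $K$ and of $v$ in $K^\circ$ lie in $[1-\eps,1]$. Let $a,b\in[\frac12,1]$ be integer powers of $1-2\eps$ with $|a-b|\le\sqrt\eps$. The dilates $\{(ay,bv):(y,v)\in X\}$ are pairwise disjoint, there are at least $c\eps^{-3/2}$ of them, and each has measure at least $4^{-n}|X|$.

Let $G$ be half the square of the gauge of $K$, so that $G^*$ is half the square of the gauge of $K^\circ$. At a point $(y,v)$ of one of the dilates,
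\[
G(y)+G^*(v)-\langle y,v\rangle\le\tfrac12(a-b)^2+\eps\le2\eps .
\]
Write $y+v=y_0+v_0$ with $v_0\in\partial G(y_0)$; the point $y_0$ depends only on $y+v$. Adding $G(y)\ge G(y_0)+\langle v_0,y-y_0\rangle$ and $G^*(v)\ge\langle v,y_0\rangle-G(y_0)$ shows that the left side above is at least $|y-y_0|^2$, an inequality due to Carlier \cite{Car}. In the coordinates $(y+v,y)$ we see that the union of the dilates has measure at most $C\eps^{n/2}$. This proves \eqref{inc}.
\end{proof}

We now prove Lemma \ref{L-cov}. Put $t=1/k$, and write
\[
S_h(y):=\{B_y\le h\},\qquad w_h(y):=h^{-n}|S_h(y)|.
\]

\smallskip
{\it Step 1: the measures.} For $y\in\nabla F(Q)$, let $\xi_y\in Q$ be the only zero of $B_y$. By compactness and convexity, for each $\eps>0$ there is $c_\eps>0$ such that
\begin{equation}\label{coer}
B_y(\xi)\ge c_\eps|\xi-\xi_y|\qquad\text{if }y\in\nabla F(Q),\ |\xi-\xi_y|\ge\eps .
\end{equation}
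Let $M(y)$ be the interior of $y+\frac t2(S_t(y)-S_t(y))^\circ$. By John's theorem, $|M(y)|\ge c/w_t(y)$. Since $S_t(y)$ contains a ball of radius $ct$, the open set $Y:=\bigcup_{y\in\nabla F(Q)}M(y)$ is bounded uniformly in $t\le1$.

If $y'\in M(y)$, convexity gives $|\langle y'-y,\xi-\xi_y\rangle|\le\frac12\max(t,B_y(\xi))$ for all $\xi$. As $\inf B_{y'}=0$, it follows that $B_{y'}=B_y-\langle y'-y,\cdot-\xi_y\rangle+\mathrm{const}$, with a constant in $[0,t/2]$. Therefore
\begin{equation}\label{comp}
\tfrac12(B_y+t)\le B_{y'}+t\le2(B_y+t).
\end{equation}
In particular, for $y'\in Y$ and $h\ge t$, the sections $S_{h}(y')$ are convex bodies contained in the ball of radius $C(1+h)$ about $0$. By convexity, $|S_{\lambda h}(y')|\le\lambda^n|S_h(y')|$ for $\lambda\ge1$. With \eqref{comp}, this gives $w_t(y')\ge3^{-n}w_t(y)$ on $M(y)$.

Using a countable subcover, choose a Borel map $\pi:Y\to\nabla F(Q)$ with $y'\in M(\pi(y'))$. Let $m_k$ be the image of $\1_Yw_t(y')\,dy'$ under $\pi$. Its mass is at most $Ck^n$. Together with \eqref{coer}, this gives the uniform decay of $\Phi_{k,a}$ away from $Q$. If $y\in\nabla F(Q)$ and $y'\in M(y)$, two applications of \eqref{comp} give $B_{\pi(y')}(\xi_y)\le3t$. Hence
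\[
\Phi_{k,1}(\xi_y)\ge e^{-3}\int_{M(y)}w_t\ge c .
\]
By \eqref{comp} again, and since $w_t\le2^{jn}w_{2^jt}$,
\[
\Phi_{k,a}\le C\sum_{j\ge0}2^{jn}e^{-a2^j/4}\,\Psi_{2^jt},\qquad\Psi_h:=\int_Y\1_{S_h(y)}\,w_h(y)\,dy .
\]
It remains to prove that
\begin{equation}\label{Lp}
\|\Psi_h\|_{L^p}^p\le C(1+h)^n\qquad\text{for }h\ge t.
\end{equation}

\smallskip
{\it Step 2: a pointwise bound.} Since $p<\frac{n+1}{n-1}$, we can fix $\theta>(n-1)/2$ with $\theta(p-1)<1$. Let $\Psi_{h,R}(\xi)$ be the part of the integral $\Psi_h(\xi)$ that comes from those $y$ for which $S_{2h}(y)$ is $R$-balanced at $\xi$. We claim that
\begin{equation}\label{ptw}
\Psi_{h,R}\le CR^\theta .
\end{equation}
Translate so that $\xi=0$, and consider the compact convex set $K=\{y'\in\R^n:B_{y'}(0)\le2h\}$. Let $y\in Y$ satisfy $B_y(0)\le h$, and put $S=S_{2h}(y)$. For every $v$,
\[
B_{y+v}(0)=B_y(0)+\sup_{\xi'}\big(\langle v,\xi'\rangle-B_y(\xi')\big).
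\]
If $v\in hS^\circ$, the supremum is at most $h$, because $B_y(\lambda\xi')\ge\lambda h$ for $\xi'\in\partial S$ and $\lambda\ge1$. If $y+v\in K$, then $\langle v,\cdot\rangle\le4h$ on $S$. Thus
\[
hS^\circ\subset K-y\subset4hS^\circ .
\]
It follows that $w_h(y)\le4^n|(K-y)^\circ|$, and that $y\in K_{4R}$ whenever $S$ is $R$-balanced at $0$. Lemma \ref{L-funk} gives \eqref{ptw}.

\smallskip
{\it Step 3: summation.} Let $I=\int_Y|S_h(y)|\,w_h(y)\,dy=\|\Psi_h\|_{L^1}$, which is finite. By Fubini's theorem, the first part of Lemma \ref{L-funk} and $|S_{2h}|\le2^n|S_h|$,
\[
\|\Psi_h-\Psi_{h,R}\|_{L^1}\le2^{n+1}n^2I/R .
\]
With $R_0=2^{n+2}n^2$, this and \eqref{ptw} give $I\le2\|\Psi_{h,R_0}\|_{L^1}\le C(1+h)^n$. They also give $\|\Psi_{h,R_0}\|^p_{L^p}\le CI$ and
\[
\|\Psi_{h,2R}-\Psi_{h,R}\|_{L^p}^p\le CR^{\theta(p-1)-1}I .
\]
The exponent of $R$ is negative. Summing the $L^p$ norms over $R=2^iR_0$, $i\ge0$, we obtain \eqref{Lp}. \qed

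\end{document}
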